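\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\lap}{\lessapprox}

\title{Typical Supports and Worst Supports: Irrational Cubic Chirps, Toeplitz Sensing Matrices and the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saligrama proposed the chirp $e^{2\pi i\alpha t^3}$, with $\alpha$ a quadratic irrational, as a probing signal for sparse channels. His simulations suggest that its $n$-row Toeplitz matrices have the restricted isometry property (RIP) of order proportional to $n$. We ask whether they get past sparsity $\sqrt n$ at all. On their worst supports they do not. The isometry constant of order $\sqrt n$ is bounded away from zero for every quadratic irrational, and for the golden ratio with $8n$ columns the RIP of order $C\sqrt n$ fails outright. On most supports they do, wherever the observation window is placed. To show this we improve Weyl's cubic exponent uniformly in all lower order terms: we prove unconditionally that $\sum_{t\le n}e^{2\pi i(\alpha t^3+\beta t^2+\theta t)}\ll n^{3/4-1/660+\eps}$ for all real $\beta$ and $\theta$.
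\end{abstract}

\section{Introduction}

A multipath channel is identified by transmitting a known signal and recording a window of $n$ outputs. The sensing matrix is then Toeplitz, and the usual guarantees for sparse recovery ask that it be nearly isometric on $k$-sparse vectors. Random signals allow $k$ as large as $n$ up to logarithms \cite{kmr}. Arguments based on the size of the autocorrelations stop at $k\approx\sqrt n$. Some explicit unstructured matrices are known to pass this square-root barrier \cite{bdfkk,km}.

Saligrama \cite{sal} proposed the signal $u_t=e(\alpha t^3)$, where $e(x)=e^{2\pi ix}$ and $\alpha$ is a quadratic irrational. It serves for every $n$ and needs almost no storage. For the golden ratio he states the RIP of order about $n^{3/8}$. A Monte Carlo experiment with $2n$ columns and $k=n/5$ leads him to attribute this small exponent to the method of proof. So it is natural to ask: \emph{is the irrational chirp itself an explicit design beyond the square-root barrier?}

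We show that the answer is no for the worst supports and yes for typical ones. The negative answer comes from the quadratic equation satisfied by $\alpha$. It makes the correlations add in phase on a set of about $\sqrt n$ delays, which a random experiment will not find.

The positive answer is harder. Results on random column submatrices \cite{tropp,cd,bmw} need a bound on the norm of the whole matrix, which here is a cubic Weyl sum. Weyl's bound $n^{3/4+\eps}$ leads exactly to $k=n^{1/2-\eps}$, so it must be improved. Moving the window changes the quadratic coefficient, so the improvement must be uniform in that coefficient.

For the monomial $\alpha t^3$ with $\alpha$ a quadratic irrational, Heath-Brown \cite{hb3} obtained the exponent $5/7$ under the $abc$ conjecture. He later improved Weyl's exponent for $\alpha t^4$ unconditionally \cite{hb4}. These bounds are not uniform in the lower order terms; see also the discussion in \cite{hu}. Kerr \cite{kerr} improves Weyl's inequality for short sums, in a range where the bound stays above $n^{3/4}$. We obtain the uniform exponent $3/4-1/660$. We know of no earlier uniform exponent below $3/4$ for a quadratic irrational, even a conditional one. The use of smooth Pell denominators with the $q$-analogue of van der Corput's method is Heath-Brown's idea, and the repeated differencing is in the manner of Graham and Ringrose \cite{gr}.

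Section~\ref{s:setup} defines the matrices and bounds their correlations. Section~\ref{s:weyl} proves the exponential sum estimate, and Section~\ref{s:most} applies it to random supports. Section~\ref{s:bad} constructs the bad supports. We close with what remains open.

\section{Problem Setup}\label{s:setup}

Fix a real quadratic irrational $\alpha$. Replacing $\alpha$ by $-\alpha$ only conjugates the signal, so we may write $\alpha=(b+\sqrt D)/c$ with $b,c,D\in\ZZ$, $c>0$, and $D>0$ not a square. Fix $\lambda\ge1$ and let the channel have $p=\lfloor\lambda n\rfloor$ taps. A window starting at time $T\in\ZZ$ gives the matrices
\[
U=[u_{t+s}]_{T<t\le T+n,\ 0\le s<p},\qquad G=\frac1nU^*U .
\]
With its columns reversed $U$ is Toeplitz, and $T=0$ gives the steady-state matrix of \cite{sal}. For a set $S$ of columns, $G_S$ is the corresponding principal submatrix.

\begin{definition}
Let $\delta_k=\max_{|S|\le k}\|G_S-I\|$. As in \cite{sal}, $U$ has the RIP of order $k$ if $\delta_k<1$.
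\end{definition}

Throughout, $n$ is large and $\eps>0$ is arbitrary. Implied constants may depend on $\alpha,\lambda,\eps$, but never on $T$ or $k$. For real $x$, $\|x\|$ is the distance to the nearest integer. Every quadratic irrational $\gamma$ satisfies $\|m\gamma\|\gg_\gamma 1/m$ for $m\ge1$.

\begin{lemma}\label{l:corr}
For every $s$ we have $\sum_{s'\ne s}|G_{ss'}|^4\ll n^{-1+\eps}$.
\end{lemma}

\begin{proof}
The number $nG_{ss'}$ is a quadratic Weyl sum with leading coefficient $3\alpha\tau$, where $\tau=s'-s$. Let $1\le Y\le n$. Dirichlet's theorem gives a reduced fraction $a/m$ with $m\le n^2/Y$ and $|3\alpha\tau m-a|\le Y/n^2$. If $m\ge Y$, Weyl's inequality \cite[Lemma 2.4]{vau} gives
\[
|G_{ss'}|\ll n^\eps(1/m+1/n+m/n^2)^{1/2}\ll n^\eps Y^{-1/2}.
\]
Otherwise $\tau$ divides a positive integer $x\le pY$ with $\|3\alpha x\|\le Y/n^2$. These integers are $\gg n^2/Y$ away from each other and from $0$, so there are $O(Y^2/n)$ of them. By the divisor bound, the displayed estimate has $O(n^{\eps-1}Y^2)$ exceptions. Now sum over $Y=n,n/2,n/4,\dots$.
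\end{proof}

H\"older's inequality and Gershgorin's theorem give the following.

\begin{corollary}\label{c:corr}
The entries of $G-I$ are $O(n^{-1/4+\eps})$, the columns of $G$ have Euclidean norm $O(n^\eps)$, and $\delta_k\ll n^\eps(k^3/n)^{1/4}$.
\end{corollary}

\section{Sequence Spectrum}\label{s:weyl}

\begin{theorem}\label{t:weyl}
For every real quadratic irrational $\alpha$,
\[
\sup_{\beta,\theta\in\mathbb R}\Big|\sum_{t=1}^ne(\alpha t^3+\beta t^2+\theta t)\Big|\ll n^{3/4-1/660+\eps}.
\]
\end{theorem}

\begin{remark}
The $q$-analogue of van der Corput's method relies on periodicity, which $e(\beta t^2)$ lacks. We transform the square of the sum into a two-dimensional sum over a thin strip, in which $\beta$ only sets the slope of the strip. Whatever the slope, the lattice points of the strip fall into long segments, and we find cancellation along those. Prime powers are the reason for the $abc$ hypothesis in \cite{hb3}. We handle them by letting the factors of the modulus share primes.
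\end{remark}

We prepare the modulus first, then treat one segment, and then assemble the strip.

\paragraph{Smooth denominators.}
Call $q$ \emph{$Y$-admissible} if its prime factors are at most $Y$, and so is its largest divisor composed of the primes $2,3,5$. The next lemma is essentially \cite[Theorem 3]{hb3}.

\begin{lemma}\label{l:pell}
Let $\eta>0$. For all large $M$ there is a reduced fraction $a/q$ with $M\le q\ll_\eta M$ and $|\alpha-a/q|\ll q^{-2}$, such that $q$ is $q^\eta$-admissible.
\end{lemma}

\begin{proof}
Let $\varpi>1$ be a unit of norm $1$ in $\ZZ[\sqrt D]$ and write $\varpi^m=x_m+y_m\sqrt D$. Let $a/q$ be $(by_m+x_m)/(cy_m)$ in lowest terms. Then $y_m\mid q\mid cy_m$, $q\asymp\varpi^m$ and $|\alpha-a/q|\ll q^{-2}$.

We have $y_m=y_1\prod_{d\mid m,\,d>1}\Psi_d(\varpi,\varpi^{-1})$, where $\Psi_d$ is the homogeneous cyclotomic polynomial. Each factor of the product is a rational integer of size at most $(2\varpi)^{\varphi(m)}$. Let $m$ run over the multiples of a fixed $m_0$ with $\varphi(m_0)/m_0$ small. Then the prime factors of $q$ are at most $q^\eta$ for large $m$, and successive values of $q$ have bounded ratio. By the law of repetition for Lucas sequences, the power of a fixed prime dividing $y_m$ has size $O(m)$. This deals with $2,3,5$.
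\end{proof}

From now on $\ell$ denotes a prime, $Z$ is large and $\eta$ is small. We write $A\lap B$ for $A\ll_\eta Z^{O(\eta)}B$. This absorbs logarithms, divisor functions, and a constant factor for each prime dividing the modulus.

\begin{lemma}\label{l:factor}
Suppose that $r^*\ge Z$ has no prime factor above $Z^\eta$. Then $r^*=r_0r_1r_2r_3$, where $(r^*)^{1/5}\le r_i\le Z^\eta(r^*)^{1/5}$ for $i=1,2,3$, and every prime with $\ell^3\mid r_0$ divides each of $r_1,r_2,r_3$.
\end{lemma}

\begin{proof}
Start with $r_1=r_2=r_3=\prod_{\ell^5\mid r^*}\ell\le(r^*)^{1/5}$. List the unused prime factors of $r^*$ with multiplicity. At the head of the list put $\nu-2$ copies of each $\ell$ with $\ell^\nu\,\|\,r^*$ and $\nu\in\{3,4\}$. Going down the list, multiply primes into $r_1$ until it reaches $(r^*)^{1/5}$, and then do the same for $r_2$ and $r_3$. The remaining primes form $r_0$. The three starting values and the head of the list have product at most $(r^*)^{3/5}$, so the head is used up.
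\end{proof}

\paragraph{Complete sums.}
We use the following standard estimate.

\begin{lemma}\label{l:complete}
Let $\ell$ be odd and let $\chi$ be a Dirichlet character modulo $\ell$. Let $\psi=R/P$, where $R,P\in\ZZ_\ell[z]$ have reductions of bounded degree and $P\not\equiv0$. Suppose that $\psi''$ does not reduce to zero in $\mathbb F_\ell(z)$. Then
\[
\sum_{z\bmod\ell^i,\ \ell\nmid P(z)}\chi(P(z))\,e(\psi(z)/\ell^i)\ll\ell^{i/2}
\]
for $i=1,2$. If $\psi''(z)$ is a unit for every $z$ in the sum, this holds for all $i\ge1$.
\end{lemma}

For $i=1$ this is Weil's bound for mixed character sums. For $i\ge2$ it is the stationary phase formula \cite[Lemmas 12.2 and 12.3]{ik}. Only the $O(1)$ classes modulo $\ell$ on which $\psi'\equiv0$ contribute. Each contributes at most $\ell^{i/2}$, trivially when $i=2$, and by Hensel's lemma when $\psi''$ is a unit.

\paragraph{Cancellation along a segment.}
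For $(r,30)=1$ and integers $A,B$ with $(B,r)=1$, put
\[
K(y,h)=\Big(\frac yr\Big)\,e\Big(\frac{Ay^3+Bh^2\bar y}{r}\Big).
\]
The first factor is the Jacobi symbol, $\bar y$ is the inverse of $y$ modulo $r$, and $K=0$ if $(y,r)>1$.

\begin{lemma}\label{l:line}
Suppose that $Z^{165}\lap r\le Z^{166}$ and that $r$ has no prime factor above $Z^\eta$. Let $y_0,h_0,v,w$ be integers with $1\le v\le Z^{41}$, and suppose that $\Delta=vh_0-wy_0$ satisfies $(\Delta,r)\le Z$. Then for every real $\theta$ and every interval $J$ of length at most $X=Z^{42}$,
\[
\sum_{z\in J}K(y_0+vz,\,h_0+wz)\,e(\theta z)\lap Z^{41}.
\]
\end{lemma}

\begin{proof}
Put $r^*=r/(r,v^3\Delta^2)$. As $(r,v^3\Delta^2)\le Z^{125}$, we have $Z^{40}\lap r^*\le Z^{166}$. Factor $r^*$ by Lemma~\ref{l:factor}, so that
\begin{equation}\label{e:sizes}
r_1,r_2,r_3\lap Z^{34},\qquad Z^{16}\lap r_0\le Z^{68}.
\end{equation}
Let $d$ be the product of the primes that divide $r$ but not $vr^*$. They all divide $\Delta$, so $d\le Z$.

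\emph{Differencing.} Call the summand $f(z)$. For an integer $1\le\varrho\le X$, Cauchy's inequality over the classes modulo $\varrho$ gives
\begin{equation}\label{e:vdc}
\Big|\frac1X\sum_{z\in J}f(z)\Big|^2\ll\frac\varrho X+\mathop{\EE}_{1\le m\le X/\varrho}\Big|\frac1X\sum_{z,\,z+\varrho m\in J}f(z+\varrho m)\overline{f(z)}\Big|.
\end{equation}
Apply this three times, with the shifts $\tau_1=dr_1m_1$, $\tau_2=r_2m_2$ and $\tau_3=r_3m_3$. By \eqref{e:sizes},
\begin{equation}\label{e:eight}
\Big|\frac1X\sum_{z\in J}f(z)\Big|^8\lap Z^{-8}+\mathop{\EE}_{m_1,m_2,m_3}\Big|\frac1X\sum_{z\in J_m}f_m(z)\Big|.
\end{equation}
Here $J_m\subseteq J$ is an interval and $f_m$ is the third multiplicative difference of $f$.

The cubic and linear phases contribute only a constant factor to $f_m$. Write $\partial_\tau\phi(z)=\phi(z+\tau)-\phi(z)$ and
\[
y(z)=y_0+vz,\qquad P(z)=\prod_{\omega\in\{0,1\}^3}y(z+\omega\cdot\tau),\qquad F=\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}\frac{(h_0+wz)^2}{y(z)}.
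\]
By the Chinese remainder theorem, $f_m$ is a unimodular constant times the product over $\ell^\nu\,\|\,r$ of the local factors $\chi_\ell(P(z))\,e(B_\ell F(z)/\ell^\nu)$. Here $\chi_\ell=(\frac\cdot\ell)^\nu$ and $\ell\nmid B_\ell$. Since $v(h_0+wz)=wy(z)+\Delta$, we have
\[
F=\Delta^2v^{-2}\,\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}(1/y).
\]

\emph{Local factors.} For each $\ell\mid r$ we write
\[
F=(\text{a linear polynomial over }\ZZ_\ell)+\Delta^2v^3\tau_1\tau_2\tau_3\,\Phi
\]
and examine $\Phi''$. Recall that $\ell\nmid120$.

(i) Suppose that $\ell\mid v$. We may assume $\ell\nmid y_0$, since otherwise $f=0$. Then $\chi_\ell(P(z))$ is constant, and $1/y=\sum_{i\ge0}(-vz)^i/y_0^{i+1}$ converges $\ell$-adically. For $i\ge3$ the third difference of $z^i$ is $\tau_1\tau_2\tau_3$ times an integer polynomial with leading term $i(i-1)(i-2)z^{i-3}$. So, modulo any power of $\ell$, we may take $\Phi$ to be a polynomial with $\Phi\equiv-60z^2/y_0^6\pmod\ell$. Hence $\Phi''$ is always a unit.

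(ii) Suppose that $\ell\nmid v$. Take $\Phi=(v^5\tau_1\tau_2\tau_3)^{-1}\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}(1/y)$. Over the denominator $P$, the numerator of the third difference is an integer polynomial in $z,\tau_1,\tau_2,\tau_3$ that vanishes when any $\tau_i$ does. Thus $\Phi=R/P$ with $R\in\ZZ_\ell[z]$. The leading coefficient of $P$ is a unit, and the expansion of $\Phi''$ at infinity begins with $-120(vz)^{-6}$. So $\Phi''$ is nonzero in $\mathbb F_\ell(z)$. If $\ell^3\mid r_0$, then $\ell$ divides every $\tau_i$, and the difference quotients reduce to derivatives. In that case $\Phi''\equiv-120\,y^{-6}$, which is a unit whenever $\ell\nmid P(z)$.

Let $\ell^j\,\|\,r_0$. The integer $\Delta^2v^3dr_1r_2r_3$ is divisible by $\ell^{\nu-j}$, and exactly so when $j\ge1$. Apart from a linear phase, the local factor is therefore
\[
g_\ell(z)=\chi_\ell(P(z))\,e\big(C_\ell m_1m_2m_3\Phi(z)/\ell^j\big),
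\]
where $C_\ell\in\ZZ_\ell$ is a unit when $j\ge1$.

Suppose that $j=0$. In case (i), $g_\ell$ is constant. In case (ii), $\ell$ divides $dr_1r_2r_3$, so some $\tau_i\equiv0$ and $P$ is a square modulo $\ell$. Then $g_\ell$ is the indicator of the complement of at most four residue classes. In either case the Fourier coefficients of $g_\ell$ have absolute sum at most $5$.

Suppose that $j\ge1$, and put $\ell^i=\ell^j/(m_1m_2m_3,\ell^j)$. Then the normalized Fourier coefficients of $g_\ell$ are $O(\ell^{-i/2})$. This is trivial if $i=0$. Otherwise $g_\ell$ has period $\ell^i$, and Lemma~\ref{l:complete} applies by (i) and (ii).

\emph{Completion.} Expanding all the $g_\ell$ in Fourier series and summing geometric progressions, we get
\[
\sum_{z\in J_m}f_m(z)\lap(X+r_0)\Big(\frac{(m_1m_2m_3,r_0)}{r_0}\Big)^{1/2}.
\]
The mean of $(m,r_0)$ over $1\le m\le M$ is at most the number of divisors of $r_0$. So the last term of \eqref{e:eight} is $\lap r_0^{-1/2}+r_0^{1/2}/X\lap Z^{-8}$, by \eqref{e:sizes}.
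\end{proof}

\paragraph{Assembling the strip.}

\begin{proposition}\label{p:rational}
Let $(a,q)=1$ and $Z=q^{1/248}$, and suppose that $q$ is $Z^\eta$-admissible. For every interval $J$ of length at most $N=Z^{165}$ and all real $\beta,\theta$,
\[
\sum_{t\in J}e(at^3/q+\beta t^2+\theta t)\lap Z^{247/2}.
\]
\end{proposition}

\begin{proof}
A translation changes only $\beta$ and $\theta$, so assume $J\subseteq[0,N]$. Fix a smooth real function $\rho$ supported in $[-2,2]$ and equal to $1$ on $[0,1]$. The Fourier transform of the indicator of $J\cap\ZZ$ has $L^1$ norm $O(\log N)$. It therefore suffices to bound, for all $\beta$ and $\theta$,
\[
W=\sum_t\rho(t/N)\,e(at^3/q+\beta t^2+\theta t).
\]
Factor $q=q_1Q$ with $Z^{82}\le q_1\le Z^{82+\eta}$ and $(Q,30)=1$. Apply Cauchy's inequality over the classes modulo $2q_1$, and write two congruent integers as $x\pm q_1j$. With $\Omega(\xi,\zeta)=\rho(\xi+\zeta)\rho(\xi-\zeta)$, this gives
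\[
|W|^2\le2q_1\sum_je\Big(\frac{2aq_1^2j^3}Q+2\theta q_1j\Big)\sum_x\Omega\Big(\frac xN,\frac{q_1j}N\Big)\,e\Big(\frac{6ajx^2}Q+4\beta q_1jx\Big).
\]
Only $|j|\le2Z^{83}$ occur, and $j=0$ contributes $O(q_1N)\lap Z^{247}$.

For $j\ne0$ put $g=(j,Q)$, $j=gy$ and $r=Q/g$. Apply Poisson summation in $x$ modulo $r$, and use the Gauss sum
\[
\sum_{x\bmod r}e\Big(\frac{6ayx^2+hx}r\Big)=\varepsilon_r\sqrt r\,\Big(\frac{6ay}r\Big)\,e\Big(-\frac{\overline{24ay}\,h^2}r\Big),\qquad|\varepsilon_r|=1 .
\]
The terms with a given $g$ then contribute at most $2q_1Nr^{-1/2}|\Sigma_g|$, where
\[
\Sigma_g=\sum_{y,h}\widehat\Omega\Big(\frac{N(h-\kappa y)}r,\frac{gq_1y}N\Big)K(y,h)\,e(2\theta gq_1y),\qquad\kappa=4\beta q .
\]
Here $\widehat\Omega$ is the Fourier transform in the first variable, and $K$ has $A=2a(gq_1)^2$ and $B=-\overline{24a}$. Since $Z^{83}/g\lap\sqrt r$ and $g\mid Q$, it is enough to prove
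\begin{equation}\label{e:goal}
\Sigma_g\lap Z^{83}/g .
\end{equation}
By the rapid decay of $\widehat\Omega$, we may restrict the sum, with negligible error, to the strip
\[
|y|\le2Z^{83}/g,\qquad|h-\kappa y|\le Z^{1+\eta}/g .
\]
If $g>Z$, counting the points of the strip gives \eqref{e:goal}.

Now let $g\le Z$, so that $Z^{165}\lap r\le Z^{166}$. Choose coprime integers $v,w$ with $1\le v\le Z^{41}$ and $|v\kappa-w|\le Z^{-41}$. Put
\[
L=\max\big(vZ,\ |v\kappa-w|Z^{83}\big),\qquad\text{so that }Z\le L\le Z^{42}.
\]
Sort the points of the strip by the integer $\Delta=vh-wy=v(h-\kappa y)+(v\kappa-w)y$. Then $|\Delta|\lap L/g$. The points with a given $\Delta$ form a segment $(y_0+vz,h_0+wz)$, where $z$ runs over an interval of length $\lap Z^{84}/(gL)$. The weight $\widehat\Omega$ has total variation $\lap1$ along each segment.

The number of segments with $(\Delta,r)>Z$, including $\Delta=0$, is $\lap1+L/(gZ)\ll L/Z$. Together they contain $\lap Z^{83}/g$ points.

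Cut every other segment into $\lap Z^{42}/L$ pieces of length at most $Z^{42}$. By Lemma~\ref{l:line} and partial summation, these segments contribute
\[
\lap\frac Lg\cdot\frac{Z^{42}}L\cdot Z^{41}=\frac{Z^{83}}g .
\]
This proves \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weyl}]
Apply Lemma~\ref{l:pell} with $M=n^{248/165}$ and $\eta$ small in terms of $\eps$. Since $q\ge n^{3/2}$, we have $|\alpha-a/q|n^3\ll1$, so partial summation replaces $\alpha$ by $a/q$. Proposition~\ref{p:rational} gives $O(n^{247/330+\eps})$, and $247/330=3/4-1/660$.
\end{proof}

Because the bound is uniform, it passes to chirps of the next order, where Weyl's exponent is $7/8$.

\begin{corollary}
Uniformly over real polynomials $P$ of degree at most $3$, we have $\sum_{t\le n}e(\alpha t^4+P(t))\ll n^{7/8-1/1320+\eps}$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{l:pell} with $M=n^{1/2+248/165}\ge n^2$ to replace $\alpha$ by $a/q$. Write $q=\varrho q'$ with $n^{1/2}\le\varrho\lap n^{1/2}$, and apply \eqref{e:vdc} with $X=n$. The $m$th inner sum is cubic, with leading coefficient $4am/q'$. Its reduced denominator is $q'/g\ge q^{1/3}$, where $g=(4m,q')$. Cutting this sum into $\lap g$ intervals, Proposition~\ref{p:rational} bounds it by $\lap gn^{247/330}$. The mean of $g$ is $\lap1$, so the square of the quartic sum is $\lap n^{1+247/330}$.
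\end{proof}

\section{Matrices with RIP on Most Supports}\label{s:most}

\begin{theorem}\label{t:most}
Let $S$ be a uniformly random set of $k\le n$ columns. For every window position $T$,
\begin{align}
\EE\,\|G_S-I\|&\ll n^\eps\big(n^{-1/4}+k\,n^{-1/2-1/330}\big),\label{e:two}\\
\EE\,\big(1-\lambda_{\min}(G_S)\big)&\ll n^\eps\big(n^{-1/4}+\sqrt{k/n}\big).\label{e:one}
\end{align}
\end{theorem}

Thus $U/\sqrt n$ is asymptotically isometric on almost all supports of size $n^{1/2+1/330-\eps}$. The lower isometry bound persists up to size $n^{1-\eps}$.

\begin{proof}
Tropp \cite[Theorem 1.1]{tropp} shows that a Hermitian $p\times p$ matrix $A$, with entries of modulus at most $\mu$ and columns of norm at most $\nu$, satisfies
\begin{equation}\label{e:tropp}
\EE\|A_S\|\ll\mu\log p+\nu\sqrt{\frac{k\log p}p}+\frac kp\|A\|.
\end{equation}
He selects indices independently with probability $k/p$. Such a set has at least $k$ elements with probability at least $1/2$, so \eqref{e:tropp} holds in our model too.

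The matrix $U$ is a section of a convolution operator. Theorem~\ref{t:weyl} with $\beta=3\alpha T$ gives
\[
\|U\|\le\sup_\theta\Big|\sum_{t=1}^{n+p-1}u_{T+t}\,e(\theta t)\Big|\ll n^{3/4-1/660+\eps},\qquad\text{so}\qquad\|G\|\ll n^{1/2-1/330+\eps}.
\]
Now \eqref{e:two} follows from \eqref{e:tropp} with $A=G-I$ and Corollary~\ref{c:corr}. The term $\sqrt{k/n}$ is absorbed by the other two.

For \eqref{e:one}, put $L=\sqrt{n/k}$. Let $G'$ be the part of the spectral decomposition of $G$ with eigenvalues above $L$. Then $0\preceq G'\preceq G^2/L$. By Corollary~\ref{c:corr} the diagonal entries of $G'$, and hence all its entries, are $O(n^\eps/L)$. So $A=G-G'-I$ has
\[
\mu\ll n^\eps(n^{-1/4}+1/L),\qquad\nu\ll n^\eps,\qquad\|A\|\le L .
\]
Since $G_S\succeq I+A_S$, the result follows from \eqref{e:tropp}.
\end{proof}

\begin{remark}
An improvement of Weyl's exponent is unavoidable in \eqref{e:two}. Splitting the columns at random into sets of size at most $k$ gives $\|G\|\le\lceil p/k\rceil\,\EE\lambda_{\max}(G_S)$. Testing the first $n$ columns of $U$ on exponentials gives
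\[
\Big|\sum_{|t|<n}(1-|t|/n)\,u_{T+n+t}\,e(\theta t)\Big|\le\|U\| .
\]
So if $\EE\lambda_{\max}(G_S)=O(1)$, this weighted Weyl sum is $O(n/\sqrt k)$. Its quadratic coefficient $3\alpha(T+n)$ is dense modulo $1$ as $T$ varies.
\end{remark}

\section{Supports without RIP}\label{s:bad}

\begin{theorem}\label{t:bad}
Let $\alpha$ be any real quadratic irrational, and let $n$ be large.
\begin{enumerate}
\item[(a)] If $T=0$ and $n^{1/8}\le k\le\sqrt n$, then $\delta_k\gg(k^2/n)^{1/3}$.
\item[(b)] There are constants $c_\alpha>0$, independent of $\lambda$, and $C=C(\alpha,\lambda)$ such that some support with $|S|\le C\sqrt n$ has
\[
\lambda_{\max}(G_S)\ge\begin{cases}c_\alpha\log(1+2\lambda)&\text{if }T=0,\\ \tfrac{32}9c_\alpha&\text{if }T=-n.\end{cases}
\]
For the golden ratio one may take $c_\alpha=0.73$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (b), every quadratic irrational fails the RIP of order $C\sqrt n$ once $\lambda$ is large. The golden ratio fails it for $T=0$ when $\lambda\ge8$, and for $T=-n$ whenever $\lambda\ge1$. The last case includes the square matrix $[u_{i-j}]$. For comparison with (a), correlations of size $n^{-1/2}$ would give $\delta_k\ll(k^2/n)^{1/2}$ by Gershgorin's theorem alone.
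\end{remark}

\paragraph{Two identities.}
For real $t,y$ with $\xi=t\sqrt D-y$, direct expansion gives
\begin{align}
2\xi&=\frac{Dt^2}y-y-\frac{\xi^2}y\qquad(y\ne0),\label{e:heron}\\
2D\sqrt D\,t^3&=(3Dt^2y-y^3)+3\sqrt D\,t\xi^2-\xi^3.\label{e:newton}
\end{align}
These are Newton's iterations for a square root and for its reciprocal. Their error terms are quadratic in $\xi$. So for $t$ of size $n$, the chirp is already highly structured when $\xi$ is about $n^{-1/2}$, and this happens for about $\sqrt n$ values of $t$.

\begin{lemma}\label{l:box}
Let $V\ge E>0$. Confine $t$ to an interval of length $V$ and $\xi=t\sqrt D-y$ to an interval of length $E$. Each residue class of $(t,y)\in\ZZ^2$ modulo $R$ has $VE/R^2+O(1+\sqrt{VE}/R)$ points in this box.
\end{lemma}

\begin{proof}
The points $(t\sqrt{E/V},\,\xi\sqrt{V/E})$ form a lattice of covolume $1$. Its nonzero vectors have length $\gg1$, because $|t\xi|\gg1$ if $t\ne0$ and $|\xi|\ge1$ otherwise. So it has a basis of bounded length. The box becomes a square of side $\sqrt{VE}$.
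\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bad}(a)]
Let $R$ be a fixed multiple of $12D$, divisible by all primes up to a large constant. Let $\kappa>0$ be a small constant, and put
\[
M=3cD,\qquad V=\kappa(kn)^{2/3}\le\kappa n,\qquad E=\kappa\sqrt V/n,\qquad A=VE=\kappa^{5/2}k .
\]
Let $S$ consist of the columns $2Mt$ for which $0\le t\le V$ and $0\le\xi\le E$ with some $y\equiv0\pmod R$. Define $S'$ in the same way with $2V\le t\le3V$ and $y\equiv1\pmod R$. For small $\kappa$ these columns lie in $[0,p)$. By Lemma~\ref{l:box}, both sets have $(1+o(1))A/R\le k/2$ elements.

Fix $s\in S$. For $s'\in S'$, let $(t,y,\xi)$ now denote the difference of the corresponding triples. Then $V\le t\le3V$, $|\xi|\le E$, $y\asymp V$ and $y\equiv1\pmod R$. We have
\[
G_{ss'}=\frac{e(2\alpha M^3t^3)}n\sum_xe(6\alpha Mt\,x^2),
\]
where $x$ runs over $n$ consecutive integers in $[1,n+p]$. By \eqref{e:heron} and \eqref{e:newton},
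\[
6\alpha Mt\equiv\frac{(3Dt)^2}y+O\Big(\frac{\kappa^2}{n^2}\Big),\qquad2\alpha M^3t^3\equiv O(\kappa)\pmod1 .
\]
An incomplete quadratic Gauss sum over at most one period is bounded by a constant times the square root of the reduced denominator \cite{fjk}. Partial summation therefore gives
\[
G_{ss'}=(1+O(\kappa))\,\mathfrak g+O(\kappa V^{-1/2}),\qquad\mathfrak g=\frac1y\sum_{x\bmod y}e\Big(\frac{(3Dtx)^2}y\Big).
\]
Put $d=\gcd(t^2,y)$, so that $|\mathfrak g|=\sqrt{d/y}$. If $d=1$ then $\mathfrak g=+y^{-1/2}$, because the numerator is a square and $y\equiv1\pmod4$. Hence, for small $\kappa$,
\begin{equation}\label{e:re}
\operatorname{Re}G_{ss'}\ge y^{-1/2}\big(\tfrac12-3\sqrt d\;\mathbf 1_{d>1}\big).
\end{equation}
It remains to bound the sum of $\sqrt d$ over the $s'$ with $d>1$. Put $f=\gcd(t,y)$, so that $d\mid f^2$.

Suppose first that $f\le A^{1/20}$, so that $d\le A^{1/10}$. Let $d^*$ be the least positive integer whose square is divisible by $d$. Then $d\mid y$, $d^*\mid t$ and $(d,R)=1$. By Lemma~\ref{l:box} with modulus $Rd$, these conditions hold for $A/(Rdd^*)+O(\sqrt A)$ values of $s'$. This case contributes at most
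\[
\frac AR\sum_{d>1,\ (d,R)=1}\frac1{\sqrt d\,d^*}+O(A^{13/20}).
\]
The full series has Euler factors $1+O(\ell^{-3/2})$. So the choice of $R$ makes the displayed sum as small as we please.

Suppose next that $F\le f<2F$ with $F\ge A^{1/20}$. Write $t=ft_0$ and $y=fy_0$, so that $d=f\gcd(f,y_0)$. We have $0<t_0\le3V/F$ and $|t_0\sqrt D-y_0|\le E/F$. There are $O(A/F^2)$ such pairs, by Lemma~\ref{l:box} and because there are none when $A/F^2$ is small. For each of them,
\[
\sum_{f<2F}\sqrt{f\gcd(f,y_0)}\ll F^{3/2}n^\eps .
\]
Summing over dyadic $F$ gives $O(A^{39/40}n^\eps)=o(A)$.

By \eqref{e:re}, $\sum_{s'\in S'}\operatorname{Re}G_{ss'}\gg A/\sqrt V$ for every $s\in S$. As $S$ and $S'$ are disjoint,
\[
\delta_k\ge\frac1{\sqrt{|S||S'|}}\Big|\sum_{s\in S,\,s'\in S'}G_{ss'}\Big|\gg\frac A{\sqrt V}\asymp\Big(\frac{k^2}n\Big)^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bad}(b)]
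Fix a positive integer $m$. Apply \eqref{e:newton} with $y=z/m$, where $z\in\ZZ$. This gives
\[
u_t=\psi(t,z)\,e\big(\gamma t\xi^2+O(|\xi|^3)\big),\qquad\gamma=\frac3{2c\sqrt D},\qquad\psi(t,z)=e\Big(\frac{bt^3}c+\frac{3Dt^2y-y^3}{2cD}\Big).
\]
The function $\psi$ is periodic on $\ZZ^2$ and nonzero. So there is a periodic character $\chi$ of $\ZZ^2$ for which $\psi\chi$ has mean $\sigma\ne0$.

Let $H$ be a large constant. Let $\mathcal B$ be the set of integers $t$ with $|\xi|\le H/(2\sqrt n)$ for some, necessarily unique, $z=z(t)$. Take $S=\mathcal B\cap[0,p)$. By Lemma~\ref{l:box} with $m^2D$ in place of $D$, the points $(t/n,\xi\sqrt n)$ have asymptotic density $m\sqrt n$ in every fixed box. They are shared equally among the residue classes of $(t,z)$ to any fixed modulus. In particular $|S|\sim mH\lambda\sqrt n$.

Let $F_1,F_2$ be bounded piecewise continuous functions on the rescaled row and column ranges. Put $x^{(i)}_t=F_i(t/n)\chi(t,z(t))$ for $t\in\mathcal B$, and $x^{(i)}_t=0$ otherwise. As $n\to\infty$ we get $\|x^{(i)}\|^2\sim mH\sqrt n\,\|F_i\|_2^2$ and
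\[
\frac1{m^2Hn}\sum_{t,s}x^{(1)}_tx^{(2)}_su_{t+s}\longrightarrow\sigma\iint F_1(a)F_2(a')\,\mathcal K_H(a+a')\,da\,da',
\]
where
\[
\mathcal K_H(a)=\int_{-H}^H\Big(1-\frac{|\zeta|}H\Big)e(\gamma a\zeta^2)\,d\zeta .
\]
This Fresnel integral is $O(|a|^{-1/2})$ uniformly in $H$. It tends to $e(\operatorname{sgn}(a)/8)\,(2\gamma|a|)^{-1/2}$ as $H\to\infty$. Take any $c_\alpha<m^2|\sigma|^2/(2\gamma)$. By dominated convergence, for $H$ and then $n$ large enough,
\[
\lambda_{\max}(G_S)\ge\frac{c_\alpha}{\|F_1\|_2^2\|F_2\|_2^2}\Big|\iint F_1(a)F_2(a')\frac{e(\operatorname{sgn}(a+a')/8)}{|a+a'|^{1/2}}\,da\,da'\Big|^2 .
\]

For $T=0$, take $F_1=1$ on $[0,1]$ and $F_2(a')=(a'+\frac12)^{-1/2}$ on $[0,\lambda]$. Convexity gives $\int_0^1(a+a')^{-1/2}da\ge F_2(a')$. The right side is then at least $c_\alpha\|F_2\|_2^2=c_\alpha\log(1+2\lambda)$. For $T=-n$, take the indicators of $[-1,0]$ and $[0,1]$. The integral is then $4\sqrt2/3$.

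For the golden ratio we have $b=1$, $c=2$ and $D=5$. Take $m=3$ and $\chi=e(-z/9+3z/5)$. Since $-\frac1{540}=\frac14+\frac4{27}-\frac25$,
\[
\psi\chi=e\Big(\frac t2+\frac{t^2z+z^3}4\Big)\,e\Big(\frac{4z^3-3z}{27}\Big)\,e\Big(\frac{3z-2z^3}5\Big).
\]
The three factors have coprime periods. Their means are $\frac12$, $\frac23\cos\frac{2\pi}{27}$ and $\frac15(3+2\cos\frac{2\pi}5)$. Therefore
\[
\frac{m^2|\sigma|^2}{2\gamma}=\frac{2\sqrt5}3\Big(\cos\frac{2\pi}{27}\cdot\frac{3+2\cos(2\pi/5)}5\Big)^2=0.739\ldots>0.73 .\qedhere
\]
\end{proof}

\section{Discussion}

Theorems~\ref{t:most} and~\ref{t:bad} show that sampling supports at random cannot measure the RIP order of these matrices. The largest order $k$ at which $\delta_k\to0$ remains unknown. For $T=0$, Corollary~\ref{c:corr} and Theorem~\ref{t:bad} place it between $n^{1/3-\eps}$ and $n^{1/2}$.

We neither use nor contradict the order $n^{3/8}$ stated in \cite{sal}, but we could not confirm its proof. That proof bounds the number of binary strings of length $s$ without adjacent ones by $2^{0.55s}$. The number is a Fibonacci number, about $2^{0.694s}$, and with this count the argument gives the exponent $1/3$.

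At the parameters of the experiment in \cite{sal}, namely $T=0$ and $p=2n$, we obtain $\delta_{C\sqrt n}\ge0.17$ for the golden ratio. We do not prove $\delta_{C\sqrt n}\ge1$ there. The outright failures in Theorem~\ref{t:bad}(b) concern the largest eigenvalue, so they do not by themselves exclude $\ell_1$ recovery.

Finally, we have not optimized the saving $1/660$. By the remark after Theorem~\ref{t:most}, a bounded mean of $\lambda_{\max}(G_S)$ at sparsity $n^{1-\eps}$ would imply nearly square-root cancellation in weighted cubic Weyl sums. A full explanation of the experiment is therefore at least as hard as that problem.

\begin{thebibliography}{99}
\bibitem{bmw} A. Barg, A. Mazumdar and R. Wang, Restricted isometry property of random subdictionaries, \emph{IEEE Trans. Inform. Theory} 61 (2015), 4440--4450.
\bibitem{bdfkk} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011), 145--185.
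\bibitem{cd} S. Chr\'etien and S. Darses, Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality, arXiv:1103.3063.
\bibitem{fjk} H. Fiedler, W. Jurkat and O. K\"orner, Asymptotic expansions of finite theta series, \emph{Acta Arith.} 32 (1977), 129--146.
\bibitem{gr} S. W. Graham and C. J. Ringrose, Lower bounds for least quadratic non-residues, in \emph{Analytic Number Theory}, Birkh\"auser, 1990, 269--309.
\bibitem{hb3} D. R. Heath-Brown, Bounds for the cubic Weyl sum, \emph{J. Math. Sci.} 171 (2010), 813--823.
\bibitem{hb4} D. R. Heath-Brown, Bounds for the quartic Weyl sum, 2024.
\bibitem{hu} X. Hu, Improved Weyl bounds on short intervals, arXiv:2609.02478.
\bibitem{ik} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory}, American Mathematical Society, 2004.
\bibitem{kerr} B. Kerr, On the cubic Weyl sum, arXiv:2101.08058.
\bibitem{kmr} F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, \emph{Comm. Pure Appl. Math.} 67 (2014), 1877--1904.
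\bibitem{km} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
\bibitem{sal} V. Saligrama, Deterministic designs with deterministic guarantees: Toeplitz compressed sensing matrices, sequence design and system identification, arXiv:0806.4958.
\bibitem{tropp} J. A. Tropp, Norms of random submatrices and sparse approximation, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 1271--1274.
\bibitem{vau} R. C. Vaughan, \emph{The Hardy--Littlewood Method}, 2nd ed., Cambridge University Press, 1997.
\end{thebibliography}
\end{document}
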